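# Conformal invariance and Weil–Petersson volumes in random transport with logarithmic cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal matching of random supplies and demands on an interval for the cost $\log|p-q|$. With $N$ independent uniform points of each kind, the two extreme points are matched together with probability asymptotic to $\frac12\sqrt{J_1(\pi/2)/N}$, where $J_1$ is a Bessel function. For Poisson points with one supply in excess, the points of the unbalanced chain that survive the local matching indicators converge to an explicit point process, invariant under the Möbius transformations of the interval. This process is a union of polygons whose numbers of sides are distributed according to the Weil–Petersson volumes of punctured spheres.

## 1. Introduction

For a convex cost, random points on a line are matched in their natural order, and the optimal plan is described by a Brownian bridge [4]. For a concave cost the plan consists of nested arcs [5, 6], and it is usually known only as the output of an algorithm. Delon, Salomon and Sobolevski [1, 2] compute it by splitting the points into alternating chains and simplifying each chain with local indicators. In this paper we find the large-scale law of what remains after this simplification, for uniformly scattered points and the cost $\log|p-q|$.

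Several aspects of the random concave problem are understood. Caracciolo et al. [7] bound the optimal cost by that of an explicit matching. Goldman and Trevisan [8] prove that the rescaled cost converges for powers in $(0,1)$ other than $1/2$. Holroyd, Janson and Wästlund [9] treat Poisson supplies and demands on the whole line, including the logarithmic cost. They prove uniqueness of the minimal matching and determine which moments of the edge length are finite. The logarithmic cost has also been studied numerically, as a model of RNA folding [10] and in comparison with greedy matching [11]. These works do not give an explicit law for the long arcs of the optimal plan.

Our first result, Theorem 6, concerns $N$ supplies and $N$ demands, independent and uniform on an interval:
$$
\mathbf P(\text{the leftmost and rightmost points are matched together})\sim\frac12\sqrt{\frac{J_1(\pi/2)}{N}} .
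$$
The second, Theorem 8, concerns Poisson points on $[0,1]$ conditioned to have one supply in excess. An extra demand is placed outside the interval. As it moves, its partner converges to an explicit Markov jump process, and at each jump the plan changes along a polygon of explicit law. Together these polygons form the scaling limit of the simplified unbalanced chain. This limit is conformally invariant, meaning that its law is preserved by the Möbius transformations of $[0,1]$. The theorem does not describe the arcs that the indicators remove, or the joint law of different chains.

The proof combines an exact identity of Spitzer type with a computation in hyperbolic geometry. For the logarithmic cost, nonnegativity of the indicators says that certain horocycles do not overlap, and the volumes of such configurations can be summed in closed form.

## 2. Setting of the problem

We consider finitely many distinct points of $\mathbf R$ of two colours, supplies and demands. When their numbers agree, a *plan* is a bijection between them. It is *optimal* if it minimizes the sum of the logarithms of the lengths, or equivalently the product of the lengths.

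Let $h(x)$ be the number of supplies minus the number of demands in $(-\infty,x]$. The points where $h$ passes between two given consecutive integers alternate in colour, and an optimal plan matches them among themselves [1, Section III]. These sets are the chains of the configuration. More generally, we call any alternating sequence $x_0<\dots<x_k$ a *chain*. It is *balanced* if $k$ is odd.

The *radii* of a chain are positive numbers satisfying
$$
r_ir_{i+1}=x_{i+1}-x_i .
$$
They are unique up to multiplying those of one colour by a constant and dividing the others by it. For odd $j-i\ge3$, the indicators of [1] take the form
$$
I(i,j)=\log\frac{x_j-x_i}{r_ir_j}.
$$
Thus $I(i,j)\ge0$ means that the discs of diameters $r_i^2$ and $r_j^2$ resting on the line at $x_i$ and $x_j$ do not overlap. A chain is *irreducible* if all its indicators are nonnegative. We use the main theorem of [1] in the local form proved in [2, Theorem 3.2].

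**Indicator rule.** *In a balanced chain, suppose that $I(i,j)<0$ and that all other $I(i',j')$ with $i\le i'<j'\le j$ are nonnegative. Then every optimal plan contains the pairs $(x_{i+1},x_{i+2}),\dots,(x_{j-2},x_{j-1})$.*

We assume that no alternating subsequence has a vanishing indicator. This holds almost surely in all the random models below.

A Möbius map $M$ satisfies
$$
|M(x)-M(x')|=|x-x'|\,|M'(x)M'(x')|^{1/2}. \tag{1}
$$
If its pole is outside $[x_0,x_k]$, it multiplies $r_i$ by $|M'(x_i)|^{1/2}$ and preserves every indicator.

## 3. Skeletons

In an irreducible balanced chain, the product of the lengths of any plan is at least $\prod r_i$. Equality holds only for the matching of consecutive points, which is therefore the unique optimal plan.

Call a balanced chain *closed* if its optimal plan matches its two ends together. The first assertion below is the hidden-arc property of [3].

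**Lemma 1.** *The inner points of a closed chain are matched among themselves, in the same way, in every optimal plan of every balanced chain containing it as a consecutive part. Every chain has exactly one irreducible subsequence that contains its ends and cuts it into closed pieces.*

We call this subsequence the *skeleton*. Adjacent pieces share an endpoint.

*Proof.* Apply the indicator rule and delete the forced pairs until no negative indicator remains. A balanced chain is closed exactly when this procedure leaves only its ends. The same deletions are valid inside any larger chain, which proves the first assertion.

For an arbitrary chain, the same procedure leaves an irreducible subsequence. Each deletion takes place between two consecutive survivors, so the pieces are closed.

For uniqueness, consider any subsequence with the stated properties. Adding a point sufficiently close to either end preserves its irreducibility, because the new radius tends to zero. By adding such points where needed, we obtain two balanced chains whose optimal plans match a given inner point of the subsequence to its left and right neighbour respectively. By the first assertion, this point is not an inner point of any closed part. The subsequence is therefore the set of points that are inner points of no closed part. ∎

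Let $y\in\mathbf R\cup\{\infty\}$ lie outside $[x_0,x_k]$, and let $r$ denote the radii of the skeleton. A skeleton point $x$ *wins for $y$* if it minimizes $|y-x|/r(x)$ among the skeleton points of its colour. For $y=\infty$, this means that it maximizes $r(x)$.

**Lemma 2.**

(a) *Suppose that $x_0$ and $x_k$ are supplies, and add a demand at a finite $y$. The optimal plans match $y$ to a winning supply and match the other skeleton points consecutively.*

(b) *A point $x_j$ wins for $y$ if and only if it wins for $y$ in both $x_0,\dots,x_j$ and $x_j,\dots,x_k$. In that case the skeleton is the union of the skeletons of these two parts.*

*Proof.* (a) By Lemma 1 it suffices to consider the skeleton. A plan sending $x$ to $y$ has product of lengths at least $\frac{|y-x|}{r(x)}\prod r$. Equality holds exactly when the remaining points are matched consecutively.

(b) The direct implication follows by restricting the skeleton. For the converse, use (1) to send $y$ to infinity, and normalize the radii of the two skeletons to agree at $x_j$. Take skeleton points $v,w$ on opposite sides of $x_j$, where $v$ has the colour of $x_j$ and $w$ has the other colour. Then
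$$
r(v)r(w)\le r(x_j)r(w)\le|w-x_j|\le|w-v| .
$$
The union is thus irreducible. By Lemma 1 it is the skeleton, and $x_j$ wins in it. ∎

## 4. Blocks

A *block* is a balanced chain whose two ends both win for $\infty$. Its *amplitude* is the product of the skeleton radii of its ends. Every closed chain is a block. Unlike closed chains, blocks can be counted directly.

Put a supply at $z_0=0$. Let $z_1<z_2<\cdots$ be a Poisson process of rate one on $(0,\infty)$, coloured by independent fair coins. Let $a_n$ be the probability that $z_n$ belongs to the chain of $z_0$ and that the part of this chain in $[z_0,z_n]$ is a block. Define $s_n$ in the same way with "closed" in place of "a block". Then $s_n\le a_n$, and both vanish for even $n$.

The next argument follows the pattern of Spitzer's identity [12]. A similar hyperbolic tangent appears in the coarsening model of [13].

**Lemma 3.** *For odd $n$, $a_n=1/(2n)$.*

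*Proof.* The gaps of the chain of $z_0$ are independent and identically distributed. The number of Poisson spacings in one gap is a first passage time of the simple random walk, with generating function
$$
\Phi(z)=\frac{1-\sqrt{1-z^2}}z .
$$
Give an initial part of the chain the weight $z^n$ if it spans $n$ spacings, and set $A(z)=\sum a_nz^n$. All winners in this proof are for $\infty$.

Suppose that the first point of a chain wins, and cut the chain at the winner of the other colour. By Lemma 2(b), the left part is a block, and the first point of the right part wins in that part. Repeating this expresses the chain as a concatenation of blocks with decreasing amplitudes.

Conversely, the first point wins in any such concatenation, and the procedure recovers the given blocks. Indeed, by induction, the first junction $x$ wins in the first block and in the rest, so Lemma 2(b) applies. If the first two amplitudes are $\lambda_1>\lambda_2$, the largest radii of the other colour on the two sides of $x$ are $\lambda_1/r(x)>\lambda_2/r(x)$.

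Amplitudes have no atoms, since they are homogeneous of degree one in the spacings. Concatenations of $m$ blocks with decreasing amplitudes therefore have total expected weight $A^m/m!$. Their number of gaps has the parity of $m$. Hence chains with an even number of gaps whose first point wins have weight $\cosh A$. By reflection, so do those whose last point wins.

Cutting an arbitrary chain with an even number of gaps at its winning supply gives
$$
\frac1{1-\Phi^2}=\cosh^2A .
$$
Thus $\tanh A=\Phi$, that is,
$$
A(z)=\frac14\log\frac{1+z}{1-z}. \tag{2}
$$
Expanding (2) proves the lemma. ∎

## 5. Volumes of switching polygons

To pass from $a_n$ to $s_n$ we must integrate over skeletons. On chains $a=x_0<\dots<x_p=b$ with fixed ends, consider
$$
\mu_p=(b-a)\,\frac{dx_1\cdots dx_{p-1}}{\ell_1\cdots\ell_p},\qquad \ell_i=x_i-x_{i-1}.
$$
This measure is Möbius invariant by (1). For odd $p$, let $B_p$ be the set of irreducible blocks with $p$ gaps and ends $0,1$. Put $K_p=\mu_p(B_p)$, so that $K_1=1$.

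For $p=2m$, set $\Delta=\log(r_{2m}/r_0)$. Exactly one $y\in\mathbf R\cup\{\infty\}$ outside $[a,b]$ satisfies $|y-b|/|y-a|=e^\Delta$. We call the chain a *switching polygon* if it is irreducible and both its ends win for this $y$. With $y$ added, it has $2m+2$ vertices. Its *shape* is its image under the Möbius map sending $(a,b,y)$ to $(0,1,\infty)$.

The Möbius maps preserving $[a,b]$ and fixing its ends preserve the shape and translate $\Delta$. On switching polygons we therefore have
$$
\mu_{2m}=\nu_m\otimes d\Delta, \tag{3}
$$
where the measure $\nu_m$ on shapes is the slice of $\mu_{2m}$ at $\Delta=0$. Let $W_m$ be its total mass. Define
$$
C(\theta)=\sqrt{\frac{\theta J_1(2\pi\theta)}{\pi}},
$$
and let $\theta_0=0.3827\ldots$ be the first positive zero of $J_0(2\pi\theta)$. Since $(C^2)'=2\theta J_0(2\pi\theta)$, the function $C$ increases on $[0,\theta_0]$.

**Theorem 4.** *If $0\le\theta<\theta_0$ and $c=C(\theta)$, then*
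$$
\Theta(c):=\sum_{p\text{ odd}}K_pc^p=\theta,\qquad \sum_{m\ge1}W_mc^{2m}=\theta^2 .
$$

Let $V_{0,n}$ be the Weil–Petersson volume of the moduli space of spheres with $n$ labelled cusps, so that $V_{0,3}=1$, $V_{0,4}=2\pi^2$ and $V_{0,5}=10\pi^4$. By results of Zograf and of Kaufmann, Manin and Zagier [14, 15], the inverse series of $z=\sqrt w\,J_1(2\pi\sqrt w)/\pi$ has coefficients $V_{0,m+2}/(2^{m-1}m!)$. Theorem 4 thus gives
$$
W_m=\frac{V_{0,m+2}}{2^{m-1}m!}. \tag{4}
$$

We first establish a recursion. It uses the Delaunay triangulation of Penner's decorated Teichmüller theory [16]. The idea of obtaining the Bessel function by counting trees labelled by angles is taken from the work of Budd and Curien on punctured spheres [17]. The argument needed here is given in full.

Write $[v,v']=|\det(v,v')|$, and fix independent vectors $q,q'\in\mathbf R^2$. A *fan* of size $m$ is a sequence $q=q_0,q_1,\dots,q_m=q'$ whose inner vectors lie in the open cone spanned by $q,q'$ and are ordered by direction. It is *admissible* if
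$$
[q_{i-1}+q_i,\,q_j]\ge[q_{i-1},q_i]\qquad\text{for all }i,j. \tag{5}
$$
We equip fans with the measure
$$
\omega_m=[q,q']\,\frac{\prod_{0<i<m}d^2q_i}{\prod_{i=1}^m[q_{i-1},q_i]} .
$$
Both (5) and $\omega_m$ are invariant under $GL_2(\mathbf R)$. For $0\le\varphi\le\pi$, let
$$
E_\varphi(aq+bq')=a^2+b^2+2ab\cos\varphi .
$$
This quadratic form makes $q,q'$ unit vectors at angle $\varphi$. Let $f_m(\varphi)$ be the measure of the admissible fans of size $m$ whose inner vectors all satisfy $E_\varphi>1$.

**Lemma 5.** *We have $f_1=1$ and, for $m\ge2$,*
$$
f_m(\varphi)=\sum_{k+l=m}\int_\varphi^\pi\!\!\int_0^\psi f_k(\alpha)f_l(\psi-\alpha)\,d\alpha\,d\psi .
$$

*Proof.* We ignore null sets and use coordinates $(a,b)$ in the basis $q,q'$.

First, an admissible fan with $m\ge2$ has an inner vector with $E_\pi=(a-b)^2<1$. Otherwise there are consecutive vectors $(a,b)$ and $(a',b')$ with $a-b\ge1$ and $b'-a'\ge1$, one inequality being strict. Then
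$$
2(ab'-a'b)=(a-b)(a'+b')+(b'-a')(a+b)>a+a'+b+b' .
$$
This contradicts the sum of the inequalities (5) for this pair with $q_j=q$ and $q_j=q'$.

Now take a fan counted by $f_m(\varphi)$. Inside the cone, $E_\psi$ decreases with $\psi$. There is therefore a first $\psi\in(\varphi,\pi)$ at which an inner vector $q''$ has $E_\psi(q'')=1$. Let $\alpha$ and $\beta=\psi-\alpha$ be the angles, measured with $E_\psi$, from $q$ to $q''$ and from $q''$ to $q'$. The forms $E_\alpha$ and $E_\beta$ of these two pairs coincide with $E_\psi$. Thus $q''$ splits the fan into fans counted by $f_k(\alpha)$ and $f_l(\beta)$.

The coordinates of $q''$ are $a=\sin\beta/\sin\psi$ and $b=\sin\alpha/\sin\psi$, and
$$
\omega_m=\omega_k\,\omega_l\,\frac{da\,db}{ab}=\omega_k\,\omega_l\,d\alpha\,d\beta .
$$
For the last equality, the Jacobian of $(\log a,\log b)$ with respect to $(\alpha,\beta)$ is
$$
(\cot\alpha+\cot\beta)\cot(\alpha+\beta)-\cot\alpha\cot\beta=-1 .
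$$

It remains to check that any two such smaller fans form an admissible fan. We claim that, in a fan counted by $f_m(\varphi)$, inequality (5) also holds with $q_j$ replaced by any $v=aq+bq'$ satisfying $ab\le0$ and $E_\varphi(v)\ge1$. For such $v$, the value $E_\psi(v)$ is nondecreasing in $\psi$. When $m=1$, the claim is exactly $E_\pi(v)\ge1$. When $m\ge2$, split as above and apply induction, using $E_\psi(v)\ge1$.

Applying the claim to each smaller fan, with $v$ ranging over the vectors of the other, proves admissibility of the union. Its inner vectors satisfy $E_\varphi>E_\psi\ge1$, so it is counted by $f_m(\varphi)$. ∎

**Proof of Theorem 4.** We first relate the two series. Cut a switching polygon with $y=\infty$ at the winner of the colour opposite to its ends. This gives two irreducible blocks of equal amplitude. By Lemma 2(b), any two such blocks arise in this way.

On blocks of arbitrary length, the measure $\prod d\ell_i/\ell_i$ equals $\mu_p\otimes d\log\lambda$, where $\lambda$ is the amplitude. For two blocks of total length $T$, we have $\Delta=\log(\lambda'/\lambda)$, and the product measure is $\mu_p\otimes\mu_{p'}\otimes d\Delta\otimes d\log T$. It also equals $\mu_{2m}\otimes d\log T$. Taking the slice at $\Delta=0$ gives
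$$
W_m=\sum_{\substack{p+p'=2m\\ p,\,p'\text{ odd}}}K_pK_{p'} . \tag{6}
$$

Next we show that $W_m=f_m(0)$. In a shape, normalize $r_0=r_{2m}=1$ and put $q_i=(x_{2i},1)/r_{2i}$. These vectors form a fan, and they determine the odd points through
$$
\frac{(x_{2i-1},1)}{r_{2i-1}}=\frac{q_{i-1}+q_i}{[q_{i-1},q_i]} .
$$
Irreducibility is therefore condition (5). The ends win exactly when $E_0(q_i)=r_{2i}^{-2}\ge1$ for all $i$. For fixed even points,
$$
\frac{dx_{2i-1}}{\ell_{2i-1}\ell_{2i}}=\frac{|d\log(r_{2i}/r_{2i-2})|}{x_{2i}-x_{2i-2}} .
$$
It follows that
$$
\nu_m=\frac{\prod_{0<i<m}dx_{2i}\,d\log r_{2i}}{\prod_{i=1}^m(x_{2i}-x_{2i-2})}=\omega_m ,
$$
which proves $W_m=f_m(0)$.

By Lemma 5, the formal series $f(\varphi)=\sum f_m(\varphi)z^m$ satisfies
$$
f'(\varphi)=-\int_0^\varphi f(\alpha)f(\varphi-\alpha)\,d\alpha,\qquad f(\pi)=z .
$$
Given $w=f(0)$, the first equation has a unique solution. The recursion for the Catalan numbers shows that it is
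$$
f(\varphi)=\sum_{k\ge0}\frac{(-1)^kw^{k+1}\varphi^{2k}}{k!\,(k+1)!}=\frac{\sqrt w\,J_1(2\varphi\sqrt w)}{\varphi}.
$$
Hence $w=\sum W_mz^m$ is the inverse series of $z=\sqrt w\,J_1(2\pi\sqrt w)/\pi$.

This entire function of $w$ has derivative $J_0(2\pi\sqrt w)>0$ on $[0,\theta_0^2)$. Its inverse is therefore analytic along $[0,C(\theta_0)^2)$. Since $W_m\ge0$, Pringsheim's theorem shows that the series converges to the inverse on this interval. Equation (6) gives the other identity. ∎

## 6. Matching of the extreme points

Set
$$
c_*=C(1/4)=\sqrt{\frac{J_1(\pi/2)}{4\pi}}=0.2123\ldots
$$

**Theorem 6.** *As $n\to\infty$ through odd integers, $ns_n\to2c_*$. Consequently, for $N$ supplies and $N$ demands chosen independently and uniformly in an interval, the optimal plan for the logarithmic cost matches the two extreme points together with probability*
$$
(1+o(1))\,\frac12\sqrt{\frac{J_1(\pi/2)}{N}} .
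$$

The proof needs two elementary estimates.

**Lemma 7.**

(a) *Let $n,p$ be odd, and let $(N_1,\dots,N_p)$ be multinomial with $n$ trials and positive probabilities $\ell_1,\dots,\ell_p$. The probability that all $N_i$ are odd is at most $2^{1-p}$, and tends to $2^{1-p}$ as $n\to\infty$.*

(b) *We have $C(0.365)>1/4$, and $C(\frac14+\delta)-C(\frac14-\delta)>\delta$ for $0<\delta\le0.115$.*

*Proof.* (a) The probability is $n!$ times the coefficient of $t^n$ in $\prod\sinh(\ell_it)$. Expanding in exponentials gives the limit. For $a\ge b>0$, the inequalities
$$
\sinh at\,\sinh bt\le\tfrac12\cosh(a+b)t,\qquad \cosh at\,\sinh bt\le\tfrac12\sinh(a+b)t
$$
hold coefficient by coefficient. Applying them successively, starting with the largest $\ell_i$, bounds the product by $2^{1-p}\sinh t$.

(b) For $\theta\le0.365$, put $t=(2\pi\theta)^2<5.26$. Then $C=\theta\sqrt j$ and $C'=J_0(2\pi\theta)/\sqrt j$, where
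$$
j=1-\frac t8+\frac{t^2}{192}-\frac{t^3}{9216}+\cdots
$$
is an alternating series with decreasing terms. The four displayed terms give $C(0.365)^2>0.0627$. Also $\sqrt j\le(1+j)/2\le1-t/16+t^2/384$, so
$$
\Bigl(1-\frac{3t}{16}\Bigr)\sqrt j\le1-\frac t4+\frac{11t^2}{768}-\frac{t^3}{2048}\le1-\frac t4+\frac{t^2}{64}-\frac{t^3}{2304}\le J_0(2\pi\theta).
$$
Thus $C'(\theta)\ge1-3\pi^2\theta^2/4$. Integrating gives
$$
C(\tfrac14+\delta)-C(\tfrac14-\delta)\ge\delta\Bigl(2-\frac{3\pi^2}{32}-\frac{\pi^2\delta^2}2\Bigr)>1.009\,\delta . \qquad ∎
$$

**Proof of Theorem 6.** Put $\gamma_n=ns_n/2$, with $\gamma_0=0$. By Lemma 3, $0\le\gamma_n\le1/4$.

Decompose the event defining $a_n$ according to the skeleton, using Lemma 1. Suppose that its pieces span $n_1,\dots,n_p$ spacings. Their lengths are independent Gamma variables with these parameters. Whether a piece is closed depends only on its colours and the ratios of its spacings, so this event is independent of its length. The normalized lengths have a Dirichlet law, and therefore
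$$
a_n=\sum_{p\text{ odd}}\ \sum_{n_1+\dots+n_p=n}\int_{B_p}(n-1)!\prod_{i=1}^p\frac{s_{n_i}\,\ell_i^{\,n_i}}{(n_i-1)!}\,d\mu_p .
$$
Multiply by $n/2$ and use Lemma 3. In the notation of Lemma 7(a), for odd $n$,
$$
\frac14=\gamma_n+\sum_{\substack{p\ge3\\p\text{ odd}}}\int_{B_p}2^{p-1}\,\mathbf E\Bigl[\prod_{i=1}^p\gamma_{N_i}\Bigr]d\mu_p . \tag{7}
$$
The integrand is at most $4^{-p}$. This bound is summable and integrable, because Theorem 4 and Lemma 7(b) give $\Theta(1/4)<0.365$.

Let $\gamma^-\le\gamma^+$ be the lower and upper limits of $\gamma_n$ along odd integers. For fixed $p$ and $\ell$, all $N_i$ tend to infinity in probability. The lower and upper limits of the integrand thus lie between $(\gamma^-)^p$ and $(\gamma^+)^p$. Fatou's lemma and its reverse form, applied to (7), give
$$
\gamma^++\Theta(\gamma^-)-\gamma^-\le\frac14\le\gamma^-+\Theta(\gamma^+)-\gamma^+ .
$$
With $\delta=\gamma^+-\gamma^-$, these inequalities read
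$$
\Theta(\gamma^-)\le\tfrac14-\delta,\qquad \Theta(\gamma^+)\ge\tfrac14+\delta .
$$
The second implies $\delta<0.115$. Applying $C$ to both yields $\delta\ge C(\frac14+\delta)-C(\frac14-\delta)$. Lemma 7(b) forces $\delta=0$, and then $\gamma^\pm=C(1/4)$.

Finally, take $n=2N-1$ and condition on $z_0,\dots,z_n$ containing $N$ points of each colour. This event has probability $4^{-N}\binom{2N}N\sim(\pi N)^{-1/2}$. Up to an affine map and an exchange of colours, the conditioned configuration is that of the theorem. The required probability is therefore asymptotic to $s_{2N-1}\sqrt{\pi N}\sim c_*\sqrt{\pi/N}$. ∎

We will also use this result as a function of length. The intensity of the points $t$ such that the chain of $z_0$ is closed between $0$ and $t$ is
$$
S(t)=\sum_ns_n\frac{t^{n-1}e^{-t}}{(n-1)!}.
$$
Here $tS(t)=2\,\mathbf E\gamma_\Pi$ for a Poisson variable $\Pi$ of mean $t$. Since $\mathbf P(\Pi\text{ is odd})$ increases to $1/2$,
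$$
tS(t)\le\frac14,\qquad tS(t)\to c_*\quad(t\to\infty). \tag{8}
$$

## 7. A scaling limit for the unbalanced chain

Let supplies and demands be independent Poisson processes of intensity $L/2$ on $[0,1]$. Let $\mathcal E$ be the event that there is exactly one supply in excess. By the local central limit theorem, $\mathbf P(\mathcal E)\sim(2\pi L)^{-1/2}$. On $\mathcal E$, exactly one chain is unbalanced. Denote its skeleton by $\Sigma_L$.

As $t$ runs through $(0,\infty)$, the point $y=t/(t-1)$ runs through the complement of $[0,1]$ in $\mathbf R\cup\{\infty\}$. Let $X_L(t)$ be the winning supply for $y$, chosen right-continuously. By Lemma 2(a), it is the partner of an extra demand at $y$. Put $Z_L=X_L/(1-X_L)$.

With $u=1/y=1-1/t$, the winner minimizes $(1-ux)/r(x)$, so $X_L$ is nondecreasing. Almost surely no three supplies tie. At each jump, the skeleton between the old and new winners is a switching polygon, and the two optimal plans differ along this polygon.

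The limit is a Markov jump process $Z$ with marks, described by three rules.

1. For each $t>0$, the variable $Z(t)/t$ has density $z^{-3/4}(1+z)^{-1/2}/B(\frac14,\frac14)$ on $(0,\infty)$.
2. Jumps occur at rate $1/(4(t+Z))$. At a jump, $t+Z$ is multiplied by $U^{-4}$, where $U$ is an independent uniform variable on $(0,1)$.
3. The jumps carry independent shapes, independent of $Z$, with law $16\sum_mc_*^{2m}\nu_m$.

The last measure is a probability by Theorem 4. The compatibility of the first two rules follows from the proof below. At each jump, place its shape between the old and new values of $Z/(1+Z)$ by the Möbius map that also sends $\infty$ to $y$. Let $\Sigma$ be the union of these polygons.

**Theorem 8.** *Conditionally on $\mathcal E$, the following hold as $L\to\infty$.*

(a) *On every compact interval of $(0,\infty)$, the process $Z_L$, marked with the shapes of its switching polygons, converges in total variation to the marked process $Z$.*

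(b) *On every compact subset of $(0,1)$, the skeleton $\Sigma_L$ converges in total variation to $\Sigma$. The law of $\Sigma$ is invariant under every Möbius transformation of $[0,1]$ onto itself.*

(c) *In the limit, the polygon at a jump has $2m+2$ sides with probability*
$$
\frac{32\,V_{0,m+2}}{m!}\left(\frac{J_1(\pi/2)}{8\pi}\right)^m,\qquad m\ge1 .
$$

For example, the limiting probability that a jump merely exchanges the partners of two demands is $4J_1(\pi/2)/\pi=0.7217\ldots$

Before the proof we compute two weights for the unconditioned Poisson processes. The first concerns the part of the chain between a given supply $a$ and a later supply $b$, when both win in that part for $y=1/u$. Here $\Delta=\log\frac{1-ub}{1-ua}$. By Lemma 1 and (3), the intensity of such parts with shape $\zeta$ is
$$
\prod_{i=1}^{2m}\bigl(L\ell_i\,S(L\ell_i)\bigr)\ \frac{\nu_m(d\zeta)\,db\,du}{(1-ua)(1-ub)}, \tag{9}
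$$
where the $\ell_i$ are the gaps of the skeleton. Let $F_L(a,b,u)\,db\,du$ be the sum and integral of (9) over shapes. By (8), Theorem 4 and dominated convergence,
$$
F_L(a,b,u)\le\frac{\Theta(1/4)^2}{(1-ua)(1-ub)},\qquad F_L(a,b,u)\to\frac1{16(1-ua)(1-ub)}. \tag{10}
$$

For the second weight, take $0<x\le1$ and $ux<1$, and add a supply at $x$. Let $R_L(x,u)$ be the probability that $(0,x)$ contains equally many supplies and demands, and that $x$ wins for $1/u$ in the part of its chain lying in $(0,x]$.

**Lemma 9.** *With $\kappa=2^{1/4}/\Gamma(1/4)$,*
$$
L^{3/4}R_L(x,u)\to\kappa\,x^{-3/4}(1-ux)^{-1/4}.
$$
*Moreover $L^{3/4}R_L(x,u)=O(x^{-3/4})$, uniformly when $u$ is bounded and $1-ux$ is bounded away from zero.*

*Proof.* First let $u=0$. The event consists of a first passage to the beginning of the chain, followed by an even number of gaps whose last point wins. By the proof of Lemma 3, its generating function is $\Phi\cosh A=\sinh A$.

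By (2), this is the odd part of $((1+z)/(1-z))^{1/4}$. Singularity analysis gives coefficients $b_n\sim\kappa n^{-3/4}$ for odd $n$. Dividing by the intensity of supplies, we obtain
$$
R_L(x,0)=2\sum_{n\text{ odd}}b_n\frac{(Lx)^{n-1}e^{-Lx}}{(n-1)!}.
$$
Both assertions follow for $u=0$.

Once the last point $x$ wins, it wins for all larger $u$. If it takes over from $x'$ at the value $v$, Lemma 2(b) splits the chain at $x'$. Hence
$$
R_L(x,u)=R_L(x,0)+\int_0^u\!\!\int_0^xR_L(x',v)\,F_L(x',x,v)\,dx'\,dv .
$$
Iterate this Volterra equation. In the stated region the kernel is uniformly bounded by (10). After multiplication by $L^{3/4}$, the $k$th term is at most $x^{-3/4}D^{k+1}/k!$ for some constant $D$. This proves the bound and allows passage to the limit term by term.

The limit is the unique solution of order $x^{-3/4}$ of the limiting equation. The stated function solves that equation because
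$$
\int_0^xs^{-3/4}(1-us)^{-5/4}\,ds=4x^{1/4}(1-ux)^{-1/4}. \qquad ∎
$$

**Proof of Theorem 8.** Let $\widetilde R_L(x,u)$ be the weight corresponding to $R_L$ on the right of $x$. Reflection and Lemma 9 give, for $u<1$,
$$
L^{3/4}\widetilde R_L(x,u)\to\kappa H(x,u),\qquad H(x,u)=(1-x)^{-3/4}\Bigl(\frac{1-u}{1-ux}\Bigr)^{1/4}.
$$

Fix $u_1<u_2<1$. Consider a path of winners $x_0<\dots<x_k$ on $[u_1,u_2]$, with jumps at $v_1<\dots<v_k$. By monotonicity and repeated use of Lemma 2(b), this path occurs exactly when:

- $x_0$ wins for $1/u_1$ in the part of the chain to its left;
- $x_{i-1}$ and $x_i$ both win for $1/v_i$ in the part between them;
- $x_k$ wins for $1/u_2$ in the part to its right.

These conditions concern disjoint intervals. The conditional density of the marked path is therefore
$$
\frac{L}{2\,\mathbf P(\mathcal E)}\,R_L(x_0,u_1)\,\widetilde R_L(x_k,u_2)
$$
times one factor (9) for each jump. It converges pointwise to the density of the measure
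$$
\frac{x_0^{-3/4}(1-u_1x_0)^{-1/4}H(x_k,u_2)}{B(\frac14,\frac14)}\,dx_0\ \prod_{i=1}^k\frac{c_*^{2m_i}\,\nu_{m_i}(d\zeta_i)\,dx_i\,dv_i}{(1-v_ix_{i-1})(1-v_ix_i)}. \tag{11}
$$

We identify (11) as a probability law. Consider the Markov process with initial density
$$
\frac{(1-u_1)^{1/4}}{B(\frac14,\frac14)}\,\bigl(x(1-x)\bigr)^{-3/4}(1-u_1x)^{-1/2}
$$
and with jump rate from $x$ to $x'>x$ equal to
$$
\frac{H(x',u)}{H(x,u)}\,\frac{dx'}{16(1-ux)(1-ux')}.
$$
Its total jump rate is
$$
\frac{1-x}{4(1-u)(1-ux)}=-\partial_u\log H(x,u),
$$
which is bounded on $[u_1,u_2]$. The probability of no jump between $v$ and $v'$ is thus $H(x,v')/H(x,v)$. The factors $H$ telescope along a path. After adding independent shapes as in rule 3, the law of this process is exactly (11).

The substitutions $Z=x/(1-x)$ and $t=1/(1-u)$ turn the initial density into that of rule 1. They turn the jump intensity into
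$$
\tfrac1{16}(t+Z)^{-3/4}(t+Z')^{-5/4}\,dZ'\,dt ,
$$
which is rule 2. In particular (11) has mass one, and Scheffé's lemma proves (a).

Between $X_L(t_1)$ and $X_L(t_2)$, the skeleton is the union of the intervening switching polygons. By rule 1, $Z(t)$ tends in probability to $0$ as $t\to0$ and to $\infty$ as $t\to\infty$. The convergence in (b) therefore follows from (a).

An increasing Möbius transformation of $[0,1]$ multiplies $Z$ and $t$ by the same constant and preserves shapes. Rules 1–3 are invariant under this operation. Invariance under $x\mapsto1-x$ is inherited from $\Sigma_L$, and this completes (b).

Finally, rule 3 gives the polygons with $2m+2$ sides probability $16W_mc_*^{2m}$. Substituting (4) proves (c). ∎

The same weights give the asymptotic law of a long edge at the boundary.

**Corollary 10.** *Add a supply at $0$ to the two Poisson processes, and condition on the total numbers of supplies and demands being equal. For fixed $x\in(0,1)$, the probability that the partner of $0$ lies beyond $x$ is asymptotic to*
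$$
\frac{2^{7/4}\sqrt{J_1(\pi/2)}}{\Gamma(1/4)}\left(\frac{1-x}{Lx}\right)^{1/4}.
$$

*Proof.* Apply Lemma 2 with $y=0$ and the colours exchanged. The partner of $0$ is $s$ exactly when the chain from $0$ to $s$ is closed and $s$ wins for $0$ in the part to its right. The density of $s$ is therefore
$$
\frac{L\,S(Ls)\,R_L(1-s,1)}{\mathbf P(\mathcal E)}\sim c_*\kappa\sqrt{2\pi}\;L^{-1/4}s^{-5/4}(1-s)^{-3/4}.
$$
The bounds in (8) and Lemma 9 allow us to integrate this over $[x,1]$. ∎
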